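# Honest Prediction-Powered Inference at a Fixed Level of Data Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies prediction-powered inference (PPI) when a fixed fraction $\epsilon$ of the unlabeled data may be corrupted. We ask for which corruptions an interval that is valid against all of them can still beat the supervised interval. For every fixed corruption we determine the exact asymptotic accuracy of the best upper and lower confidence bounds. It is given by projecting the influence function onto a cone determined by where points were inserted and deleted. As a consequence, corrupted data can be more informative than clean data. Under a guarantee against Huber contamination, clean unlabeled data give no gain, while outliers that exhaust the budget and avoid the clean support give full PPI efficiency. If the guarantee must also cover selective deletion, those same data give no gain. We construct an interval that is valid against every attack and attains the bound whenever the corrupted regions can be learned. For Gaussian outliers the transition occurs at Mahalanobis shift $\sqrt{\log n}+O(1)$, where $n$ is the number of labels. The critical VC dimension of the outlier region is $\sqrt n$, up to a logarithm.

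## 1 Introduction

Labeled data are usually scarce and carefully checked, while unlabeled data are plentiful and less reliable. PPI (Angelopoulos et al., 2023) uses the unlabeled data to shorten confidence intervals, and it loses coverage when those data are corrupted.

The Roica method (Anonymous, n.d.) replaces the unlabeled average by a robust mean. Its asymptotic theory requires $n\epsilon\to0$. Its simulations, however, have $n\epsilon=50$ or more, and they report nominal coverage with regions as small as those from clean data. In those simulations the oracle version of the method is told $\epsilon$, exactly that fraction of points is corrupted, and the outliers lie far from the clean data.

A worst-case analysis cannot explain such a gain, since at fixed $\epsilon$ there is none in the worst case. We therefore require coverage in the worst case, but measure accuracy at the corruption that actually occurred. *Which corruptions leave the unlabeled data useful, and how useful?*

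The mechanism behind the answer is that the labeled covariates can show where the adversary spent its budget. If all of it is accounted for, the remaining data are certified to be clean. If some of it is unaccounted for, it could have been spent on a perturbation of size $n^{-1/2}$ anywhere.

Our contributions are as follows:

- We find the optimal accuracy of honest confidence bounds at every fixed corruption, in both the Huber model and the adversarial replacement model.
- We construct an interval that is honest without assumptions on the outliers or the accuracy of the predictor. It attains the optimum when the corrupted regions and the regression function can be learned.
- We locate two thresholds for full efficiency: a shift of $\sqrt{\log n}$ for Gaussian outliers, and a VC dimension of about $\sqrt n$.

## 2 Problem Formulation and Related Works

We observe $n$ i.i.d. pairs $(X_i,Y_i)\sim P\in\mathcal P$, with $X_i\in\mathbb R^p$, and write $Pg=\int g\,dP$. The target is a scalar $\theta=\theta(P)$ with mean-zero influence function $\psi$. For the mean, $\psi=Y-\theta$. For a contrast $c^\top\theta^*$ of an M-estimand, $\psi=-c^\top(\mathbb E\nabla^2\ell_{\theta^*})^{-1}\nabla\ell_{\theta^*}$. Put
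$$m=\mathbb E(\psi\mid X),\qquad \sigma^2=\operatorname{Var}\psi,\qquad \sigma_0^2=\operatorname{Var}(\psi-m).$$
Here $\sigma^2$ is the supervised variance, and $\sigma_0^2$ is the efficiency bound with abundant unlabeled data known to be clean (Zhang et al., 2019; Xu et al., 2025).

Fix $\epsilon,\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. Limits are taken as $n\to\infty$, with $N=N_n$.

**Definition 1 (Attacks and honesty).** An attack sees $N$ i.i.d. draws from $P_X$, replaces those indexed by a set $\mathcal O$ with arbitrary values, and outputs the unordered sample. All of this is independent of the labeled data.

- The attack is *targeted* if $|\mathcal O|\le\epsilon N+O_P(\sqrt N)$.
- It is *blind* if $|\mathcal O\setminus\mathcal O_0|=O_P(\sqrt N)$ for some $\mathcal O_0$ that is independent of the clean sample and has $|\mathcal O_0|\le\epsilon N$.

An interval $[L,U]$ is *honest* in a model if, along every sequence $P_n\in\mathcal P$ and every sequence of attacks in that model, both $\Pr\{U<\theta(P_n)\}$ and $\Pr\{L>\theta(P_n)\}$ have limit superior at most $\alpha/2$.

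The targeted model is the one defined for Roica. The blind model includes Huber contamination and the random replacements used in the Roica experiments. The $\sqrt N$ allowance covers both fixed and binomial numbers of outliers; see Remark 1 for a hard budget.

An attack *produces* $Q_n$ if its output can be coupled with $N$ i.i.d. draws from $Q_n$ so that the two samples differ in $O_P(\sqrt N)$ points. We call $Q_n$ *admissible* for $P$ if $Q_n\ge(1-\epsilon)P_X$ in the blind model, or $\mathrm{TV}(P_X,Q_n)\le\epsilon$ in the targeted model. Set
$$\kappa=\begin{cases}1-\epsilon&\text{(blind)},\\ 1&\text{(targeted)},\end{cases}\qquad \mu_n=Q_n-\kappa P_X,\qquad \eta_n=\epsilon-\mathrm{TV}(P_X,Q_n).$$
Let $\rho_n$ be the density of the $P_X$-absolutely continuous part of $\mu_n$.

**Definition 2 (Footprint).** Disjoint sets $(T,D)$ form a footprint of $(Q_n)$ if $\sqrt n\rho_n\to+\infty$ on $T$ and $\sqrt n\rho_n\to-\infty$ on $D$, in $P_X$-probability. In the targeted model, $(\mathbb R^p,\emptyset)$ is also a footprint if $\sqrt n\eta_n\to\infty$.

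Thus $T$ is tainted by insertions and $D$ is depleted by deletions. In the blind model we take $D=\emptyset$. For a fixed $Q$, *the* footprint is $(\{\rho>0\},\{\rho<0\})$, except that it is $(\mathbb R^p,\emptyset)$ in the targeted model with $\eta>0$.

Let $\mathcal K$ be the convex cone of measurable functions $g(x)$ such that, for some real $a\le b$,
$$a\le g\le b,\qquad g=a\text{ on }T,\qquad g=b\text{ on }D.$$
Our results are stated in terms of
$$\sigma_+^2=\inf_{g\in\mathcal K}\operatorname{Var}(\psi-g),\qquad \sigma_-^2=\inf_{g\in\mathcal K}\operatorname{Var}(-\psi-g).\tag{1}$$

**Related works.** Charikar et al. (2017) introduced learning from a small trusted sample and a large untrusted one. Chen et al. (2021) show that intervals cannot adapt to an unknown bias in auxiliary data. Luo and Gao (2024) find optimal interval rates in Huber location models with unknown $\epsilon$ and no trusted sample. Armstrong and Kolesár (2021) treat moment conditions misspecified at order $n^{-1/2}$. Here the corruption has constant order and the optimal constant depends on its shape.

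We use several known ideas. Projection onto a tangent cone governs one-sided local efficiency by Rieder (2014); see also Cai and Low (2004). The bounds (3) are dual forms of contamination bounds in the manner of Horowitz and Manski (1995). Learning a dual function on a separate fold, so that validity does not depend on its quality, follows Ji et al. (2023). Exhaustion of a Huber budget is the irreducibility condition of Blanchard et al. (2010). Lemma 1 uses localization as in Massart and Nédélec (2006). To our knowledge, the solution (1), its attainment by an interval honest against all attacks, and the two thresholds are new.

## 3 Methodology: Accounting for the Contamination Budget

Let $f_n(x)$ be a pre-trained imputation of $\psi$, up to an additive constant. For the mean it is simply the predictor of $Y$. We treat it as nonrandom.

Choose a class $\mathcal C_n$ of sets that contains $\emptyset$ and $\mathbb R^p$ and has VC dimension at most $V=V_n\ge1$. Also choose a tolerance $\gamma$ and a range $M$. Split the labeled data into a pilot fold of size $k$ and a main fold $I$ of size $n'=n-k$. Write $\mathbb P_k$, $\mathbb P_I$ and $\mathbb Q_N$ for the empirical measures of the two folds and the unlabeled data. We assume the usual measurability of suprema and maximizers.

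### 3.1 Locating the corruption

Let $\hat\mu=\mathbb Q_N-\kappa\mathbb P_k$ and
$$\hat T\in\arg\max_{S\in\mathcal C_n}\{\hat\mu(S)-\gamma\mathbb P_k(S)\},\qquad \hat D\in\arg\max_{S\in\mathcal C_n}\{-\hat\mu(S)-\gamma\mathbb P_k(S)\}.\tag{2}$$
In the blind model, set $\hat D=\emptyset$ instead.

### 3.2 Choosing the imputation

Define $g_{a,b}[f;T,D]$ to equal $a$ on $T$, $b$ on $D\setminus T$, and $\min\{b,\max(a,f)\}$ elsewhere. Let $\hat\psi$ estimate $\psi$ from the fold on which it is used.

Take $\hat g=g_{a,b}[f_n;\hat T,\hat D]$, with $-M\le a\le b\le M$ chosen to minimize the pilot variance of $\hat\psi-\hat g$. There is one exception. In the targeted model, if $\max_{S\in\mathcal C_n}\{-\hat\mu(S)\}<\epsilon-\gamma$, some budget is unaccounted for and we take $a=b=0$.

### 3.3 The confidence bounds

For $g$ with specified bounds $a\le g\le b$, put
$$B(g)=\begin{cases}a+\mathbb Q_N(g-a)/(1-\epsilon)&\text{(blind)},\\ \mathbb Q_Ng+\epsilon(b-a)&\text{(targeted)}.\end{cases}\tag{3}$$
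Let $\hat\theta_0$ be the supervised estimator and $\hat\sigma^2$ the main-fold variance of $\hat\psi-\hat g$. The upper bound is
$$\hat U=\hat\theta_0-\mathbb P_I\hat g+B(\hat g)+z\hat\sigma/\sqrt{n'}.\tag{4}$$
Applying the same construction to $(-\theta,-\psi,-f_n)$ gives $-\hat L$. The interval is read as empty if $\hat L>\hat U$.

The correction in (3) charges for the whole budget. When the budget was spent where $\hat g$ is extreme, this charge cancels the actual bias.

## 4 Theoretical Results

**Assumption 1.** (Regularity)

(a) For a constant $C_0$, every $P\in\mathcal P$ has $P\psi^4<C_0$ and $\sigma_0^2>1/C_0$.

(b) Uniformly over $\mathcal P$, estimates from $j\to\infty$ labeled pairs satisfy $\hat\theta_0-\theta=\mathbb P_j\psi+o_P(j^{-1/2})$ and $\mathbb P_j(\hat\psi-\psi)^2=o_P(1)$.

(c) If $P\in\mathcal P$ and the functions $s_n$ are uniformly bounded with $Ps_n=0$, then $P_n'=(1+s_n/\sqrt n)P$ eventually lies in $\mathcal P$, and $\sqrt n\{\theta(P_n')-\theta(P)\}=P(\psi s_n)+o(1)$.

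**Assumption 2.** (Tuning) We have $k/n\to0$, $0<\gamma\le\epsilon/2$, $M\to\infty$, $M\le\log n$, and
$$\delta_n:=\frac{V\log(e+k\gamma^2/V)}{k\gamma}+\sqrt{\frac VN}=o\Big(\frac1{M\sqrt n}\Big).$$

For the mean, Assumption 1 holds when $\mathcal P$ consists of all laws satisfying (a). For M-estimation, (b) and (c) are the usual first-order expansions. When $V$ is fixed and $n/N\to0$, Assumption 2 holds for large $n$ with the *default tuning*
$$\lambda=\min\{\log\log n,(N/n)^{1/4}\},\qquad M=\lambda,\qquad k=\lceil n/\lambda\rceil,\qquad \gamma=\lambda^3/\sqrt n.$$
It also holds for any smaller $\lambda\to\infty$.

**Theorem 1 (Honesty).** *Under Assumptions 1 and 2, $[\hat L,\hat U]$ is honest for every sequence $f_n$.*

The next result limits every honest interval, including one designed for the particular $P$ and $Q_n$.

**Theorem 2 (Efficiency bound).** *Let Assumption 1 hold and fix $P\in\mathcal P$. Suppose the attack produces admissible laws $Q_n$ with a footprint $(T,D)$. Then every honest interval satisfies, for all $t\ge0$,*
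$$\limsup_n\Pr\{\sqrt n(U-\theta)\le t\}\le\Phi\Big(\frac t{\sigma_+}-z\Big),\qquad \limsup_n\Pr\{\sqrt n(\theta-L)\le t\}\le\Phi\Big(\frac t{\sigma_-}-z\Big).\tag{5}$$

The right-hand sides are the accuracies of Wald bounds with variances $\sigma_\pm^2$. To attain them, we must find all but $o(n^{-1/2})$ of the corrupted mass from only $o(n)$ labeled covariates.

For a signed measure $\nu=\nu^+-\nu^-$ whose absolutely continuous part has density $\rho$, define
$$R(\nu,A)=\nu^+(A^c)+\nu^-(A)+\gamma P_X(A\cap\{\rho<2\gamma\}).$$
We say $\nu_n$ is *resolved to* $A$ if some $A_n\in\mathcal C_n$ satisfy $P_X(A_n\triangle A)\to0$ and $R(\nu_n,A_n)=o(1/(M\sqrt n))$.

**Assumption 3.** (Resolvability) The attack produces admissible laws $Q_n$. In the blind model, $\mu_n$ is resolved to $T$. In the targeted model, one of the following holds:

(i) $\eta_n\ge2\gamma$ eventually, and $(T,D)=(\mathbb R^p,\emptyset)$.

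(ii) $\eta_n=o(1/(M\sqrt n))$, and $\mu_n$ and $-\mu_n$ are resolved to disjoint sets $T$ and $D$.

Assumption 2 forces $\gamma\sqrt n\to\infty$, so this $(T,D)$ is a footprint.

**Lemma 1 (Localization error).** *Let Assumption 2 hold and let the attack produce $Q_n$. The law $P$ may depend on $n$. For any $A_n\in\mathcal C_n$,*
$$|\mu_n|(\hat T\triangle A_n)+\gamma P_X(\hat T\triangle A_n)=O_P\{\delta_n+R(\mu_n,A_n)\}.$$
*In the targeted model the same holds with $(\hat D,-\mu_n)$ in place of $(\hat T,\mu_n)$.*

**Theorem 3 (Attainment).** *Fix $P\in\mathcal P$. Let Assumptions 1–3 hold and $f_n\to f$ in $L^2(P_X)$. Put $\tau_\pm^2=\inf_{a\le b}\operatorname{Var}(\pm\psi-g_{a,b}[\pm f;T,D])$. Then for all $t\ge0$,*
$$\liminf_n\Pr\{\sqrt n(\hat U-\theta)\le t\}\ge\Phi\Big(\frac t{\tau_+}-z\Big),\qquad \liminf_n\Pr\{\sqrt n(\theta-\hat L)\le t\}\ge\Phi\Big(\frac t{\tau_-}-z\Big).\tag{6}$$
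*Moreover:*

- *$\tau_\pm\le\sigma$ for every $f$.*
- *$\tau_\pm^2\le\operatorname{Var}(\psi-f)$ if $P_X(T\cup D)=0$.*
- *$\tau_\pm=\sigma_\pm$ if $f-m$ is constant. Both bounds in (5) are then attained for all $t\ge0$.*

The variance $\operatorname{Var}(\psi-f)$ is the one obtained for Roica when $n\epsilon\to0$. For separated outliers in the blind model, Theorem 3 gives it at any fixed $\epsilon<1$, with coverage against every blind attack.

The class $\mathcal C_n$ cannot be arbitrarily rich. Call $(P,H)$ *separated by* $\mathcal C_n$ if some $S\in\mathcal C_n$ has $P_X(S)=0$ and $H(S)=1$.

**Theorem 4 (Critical complexity).** *Consider the blind model under Assumption 1, with attacks producing $(1-\epsilon)P_{n,X}+\epsilon H_n$ for pairs $(P_n,H_n)$ separated by $\mathcal C_n$.*

*(a) Suppose $V\log n=o(\sqrt n)$ and $nV=o(N)$. Then one tuning satisfies Assumption 2 and gives (6), with $\tau_\pm=\tau$, along every such sequence with $\sup_nP_nf_n^4<\infty$ and $\operatorname{Var}_{P_n}(\psi-f_n)\to\tau^2$.*

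*(b) Suppose $V/\sqrt n\to\infty$, the target is the mean, and $\mathcal P$ consists of all laws satisfying Assumption 1(a) with $C_0$ large enough. There are classes $\mathcal C_n$ of VC dimension at most $V$ with the following property. For any $N$, any honest interval and any $t\ge0$, some separated sequence has $\sigma_0^2=1$, $\sigma^2\to13/12$, and*
$$\limsup_n\Pr\{\sqrt n(U-\theta(P_n))\le t\}\le\Phi\big(t/\sqrt{13/12}-z\big).$$

Above the threshold, perfectly separated outliers can therefore leave no gain over supervised inference.

## 5 Examples

Throughout this section $\sigma_0<\sigma$, so unlabeled data known to be clean would help.

### 5.1 Results for a fixed corruption

**Corollary 1.** *Under Assumption 1 and $n/N\to0$, fix $P$ and any admissible $Q$. Some honest interval attains (5) for the footprint of $Q$. The optimal variances have the following properties.*

*(a) If $Q$ is admissible for a budget smaller than $\epsilon$, for example if $Q=P_X$, then $\sigma_\pm=\sigma$.*

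*(b) In the blind model, write $Q=(1-\epsilon)P_X+\epsilon H$. Then*
$$\sigma_\pm^2=\sigma_0^2+\inf_a\big\{P[(\pm m-a)^21_T]+P[(a\mp m)_+^21_{T^c}]\big\}.\tag{7}$$
*We have $\sigma_\pm<\sigma$ if and only if $P_X(T^c\cap\{\pm m>0\})>0$. We have $\sigma_+=\sigma_-=\sigma_0$ if and only if $H\perp P_X$.*

*(c) In the targeted model, every $Q=(1-\epsilon)P_X+\epsilon H$ gives $\sigma_\pm=\sigma$. Suppose instead that all points of a region of mass $\epsilon$ are moved to a $P_X$-null set. Then $\sigma_\pm^2\le\sigma_0^2+\epsilon(\sup m-\inf m)^2$.*

Table 1: Optimal variances $\sigma_\pm^2$ under the two guarantees.

| Actual corruption | Blind guarantee | Targeted guarantee |
|---|---|---|
| None, or a fraction below $\epsilon$ | $\sigma^2$ | $\sigma^2$ |
| Random fraction $\epsilon$, with $P_X\ll H$ | $\sigma^2$ | $\sigma^2$ |
| Random fraction $\epsilon$, with $H\perp P_X$ | $\sigma_0^2$ | $\sigma^2$ |
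| A region of mass $\epsilon$ moved to a null set | not admissible | $\sigma_0^2+O(\epsilon)$ for bounded $m$ |

Part (a) also limits any data-driven choice of the contamination level, including cross-validation. An interval that is honest up to level $\epsilon$ has no first-order gain at any fixed lower level.

One choice of class and tuning is optimal for many corruptions at once. The proof shows that the default tuning resolves every fixed $Q$ whose footprint sets, with the singular part of $Q$ included in $T$, lie in a given VC class, provided $P_X(0<|\rho|<u)=O(1/\log(1/u))$.

### 5.2 Results for shifted Gaussian outliers

The Roica simulations take $X\sim\mathcal N(0,\Sigma)$ and shift a fraction $\epsilon$ of the unlabeled points by $b_nv$, for a fixed direction $v$ and $b_n>0$. Put
$$\beta_n=b_n(v^\top\Sigma^{-1}v)^{1/2},\qquad Z=v^\top\Sigma^{-1}X/(v^\top\Sigma^{-1}v)^{1/2}.$$

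**Corollary 2.** *In the blind model, let $n/N\to0$ and $\beta_n-\sqrt{\log n}\to c\in[-\infty,\infty]$. With halfspaces and the default tuning, Assumption 3 holds with $T=\{Z>c\}$. Hence the optimal variances are given by (7). They equal $\sigma^2$ when $c=-\infty$ and $\sigma_0^2$ when $c=\infty$.*

Those simulations have $\beta_n\approx30.6$ and $\sqrt{\log n}\approx2.6$, well inside the second regime.

Within the transition window the two endpoints behave differently. If $m=Z$ and $c=0$, then (7) gives $\sigma_+^2=\sigma_0^2+1$ and $\sigma_-^2=\sigma_0^2+\frac12-\frac1\pi$. The upper bound gains nothing, while the lower bound removes about 82% of the explainable variance.

## 6 Concluding Remarks

At a fixed contamination level, the value of unlabeled data for honest inference depends on where the budget was visibly spent. Formula (1) gives that value exactly.

The results are asymptotic, concern scalar targets, and assume that the attack does not see the labeled sample. A gain requires the stated budget to match the visible corruption on the $n^{-1/2}$ scale, which by Theorem 2 no method can avoid. When Assumption 3 fails, the proposed interval remains honest but may be wider than the supervised one. Confidence regions and the case $N\asymp n$ remain open.

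## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. Prediction-powered inference. *Science*, 2023.

Anonymous. Robust prediction-powered inference under data corruption. Manuscript under review, n.d.

Armstrong, T. B. and Kolesár, M. Sensitivity analysis using approximate moment condition models. *Quantitative Economics*, 2021.

Blanchard, G., Lee, G., and Scott, C. Semi-supervised novelty detection. *JMLR*, 2010.

Cai, T. T. and Low, M. G. An adaptation theory for nonparametric confidence intervals. *Annals of Statistics*, 2004.

Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. *STOC*, 2017.

Chen, S., Zhang, B., and Ye, T. Minimax rates and adaptivity in combining experimental and observational data. arXiv preprint, 2021.

Chernozhukov, V., Chetverikov, D., and Kato, K. Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 2014.

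Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Horowitz, J. L. and Manski, C. F. Identification and robustness with contaminated and corrupted data. *Econometrica*, 1995.

Ji, W., Lei, L., and Spector, A. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.

Luo, Y. and Gao, C. Adaptive robust confidence intervals. arXiv:2410.22647, 2024.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

Rieder, H. One-sided confidence about functionals over tangent cones. arXiv:1412.1701, 2014.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Xu, Z., Witten, D., and Shojaie, A. A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741, 2025.

Zhang, A., Brown, L. D., and Cai, T. T. Semi-supervised inference: general theory and estimation of means. *Annals of Statistics*, 2019.

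## A Preliminaries and Proof of Lemma 1

Unmarked norms are those of $L^2(P)$, and $C$ denotes a universal constant. For a class $\mathcal E$ of sets with VC dimension at most $V$, any $h\in L^2(P)$, and $0<r\le1$,
$$\mathbb E\sup_{E\in\mathcal E}|(\mathbb P_j-P)(h1_E)|\le C\|h\|\sqrt{V/j},\tag{8}$$
$$\mathbb E\sup_{E\in\mathcal E:\,P(E)\le r}|(\mathbb P_j-P)(E)|\le C\Big\{\sqrt{\frac{Vr\log(e/r)}j}+\frac{V\log(e/r)}j\Big\}.\tag{9}$$
These follow from van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1) and Chernozhukov et al. (2014, Corollary 5.1).

Assumption 2 gives $V/(k\gamma)=o(n^{-1/2})$. Hence
$$\gamma\sqrt n\to\infty,\qquad V/k=o(\gamma^2),\qquad V/k=o(n^{-1/2}).\tag{10}$$

Let $\mathcal G$ consist of all $g_{a,b}[f_n;S,S']$ with $S,S'\in\mathcal C_n$ and $-M\le a\le b\le M$. For $a\le u<b$, the level set $\{g>u\}$ equals $(S'\cup\{f_n>u\})\setminus S$. By Sauer's lemma these sets form a class of VC dimension $O(V)$. Also,
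$$g=a+\int_a^b1\{g>u\}\,du,\qquad g^2=a^2+\int_a^b2u\,1\{g>u\}\,du.$$
So (8) gives, for an i.i.d. sample from any law,
$$\sup_{g\in\mathcal G}|(\mathbb P_j-P)g|=O_P(M\sqrt{V/j}).\tag{11}$$
Using (8) with $h=\psi$ as well, the pilot variance of $\psi-g$ differs from $\operatorname{Var}(\psi-g)$ by $O_P(M^2\sqrt{V/k})=o_P(1)$, uniformly over $\mathcal G$. The triangle inequality and Assumption 1(b) then give
$$\sup_{g\in\mathcal G}|\operatorname{sd}_{\mathbb P_k}(\hat\psi-g)-\operatorname{sd}_P(\psi-g)|=o_P(1).\tag{12}$$

*Proof of Lemma 1.* Let $\nu=\pm\mu_n$ have density $\rho$, and let $\hat S$ be the corresponding maximizer in (2). Put $A=A_n$ and $F=\nu-\gamma P_X$.

For $E\subset A^c$,
$$-F(E)\ge|\nu|(E)+\gamma P_X(E)-2\nu^+(A^c).$$
For $E\subset A$, we have $\nu(E)\ge|\nu|(E)-2\nu^-(A)$ and $\gamma P_X(E)\le\frac12|\nu|(E)+\gamma P_X(A\cap\{\rho<2\gamma\})$. Multiplying the last inequality by $3/2$ yields
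$$F(E)\ge\tfrac14|\nu|(E)+\tfrac\gamma2P_X(E)-2\nu^-(A)-\tfrac32\gamma P_X(A\cap\{\rho<2\gamma\}).$$
Apply these bounds to $S\setminus A$ and $A\setminus S$. For every $S$,
$$F(A)-F(S)\ge\tfrac14|\nu|(S\triangle A)+\tfrac\gamma2P_X(S\triangle A)-2R(\nu,A).\tag{13}$$

Next let $\mathcal E$ be $\{S\setminus A:S\in\mathcal C_n\}$ or $\{A\setminus S:S\in\mathcal C_n\}$. Put $\Lambda=\log(e+k\gamma^2/V)$ and $r_0=V\Lambda/(k\gamma^2)\le\delta_n/\gamma\to0$. For $r_0\le r\le1$ we have $\log(e/r)\le2\Lambda$. Hence the left side of (9), with $j=k$, is at most $C\gamma\sqrt{rr_0}$. By monotonicity this bound also holds for $r>1$.

For $x\ge1$, apply Markov's inequality on $\{P_X(E)\le xr_0\}$ and on each shell $\{2^{i-1}xr_0<P_X(E)\le2^ixr_0\}$, $i\ge1$. This gives
$$\Pr\Big[\sup_{E\in\mathcal E}\big\{|(\mathbb P_k-P_X)(E)|-\tfrac\gamma8P_X(E)\big\}>x\gamma r_0\Big]\le C\sum_{i\ge0}(2^ix)^{-1/2}=O(x^{-1/2}).$$

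The coefficient of $\mathbb P_k$ in (2) has absolute value at most 2. Moreover $\sup_{S\in\mathcal C_n}|(\mathbb Q_N-Q_n)(S)|=O_P(\sqrt{V/N})$, by (8) and the coupling that defines production. Since $\hat S$ maximizes the empirical criterion,
$$F(A)-F(\hat S)\le\tfrac\gamma4P_X(\hat S\triangle A)+O_P(\delta_n).$$
Combining this with (13) proves the lemma. □

## B Proof of Theorem 1

Condition on the pilot fold and the unlabeled data. Then $\hat g$ is fixed and the main fold is i.i.d. Put $\bar\sigma_n^2=\operatorname{Var}_P(\psi-\hat g)\ge1/C_0$.

The fourth moment of $\psi-\hat g$ is $O(M^4)$, and $M\le\log n$. By the Berry–Esseen theorem,
$$Z_n=\sqrt{n'}(\mathbb P_I-P)(\psi-\hat g)/\bar\sigma_n\xrightarrow{d}\mathcal N(0,1).$$
Chebyshev's inequality and Assumption 1(b) give $\hat\sigma-\bar\sigma_n=o_P(1)$. Since $k/n\to0$, we also have $\hat\theta_0-\theta=\mathbb P_I\psi+o_P(n^{-1/2})$. Therefore, along any sequence of laws and attacks,
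$$\sqrt{n'}(\hat U-\theta)=\bar\sigma_n(Z_n+z)+\sqrt{n'}\{B(\hat g)-P\hat g\}+o_P(1).\tag{14}$$

A targeted attack changes the average of $g\in\mathcal G$ by at most $\epsilon(b-a)+O_P(M/\sqrt N)$.

Under a blind attack, the clean points outside $\mathcal O_0$ are conditionally i.i.d. and number at least $(1-\epsilon)N$. Since $g-a\ge0$, the quantity $\mathbb Q_N(g-a)$ is at least $1-\epsilon$ times their average of $g-a$, minus $O_P(M/\sqrt N)$.

In both models, (11) therefore gives
$$B(\hat g)-P\hat g\ge-O_P(M\sqrt{V/N})=-o_P(n^{-1/2}).$$
By (14), $\limsup\Pr(\hat U<\theta)\le\Phi(-z)=\alpha/2$. The argument for $\hat L$ is symmetric. □

## C Proof of Theorem 2

We treat $U$; changing signs gives the result for $L$.

*Step 1: a least favorable score.* Let $g^*$ be the projection of $\psi$ onto the $L^2(P)$-closure of $\mathcal K$, and put $\xi=\psi-g^*$. Since $\mathcal K$ is a convex cone containing the constants,
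$$P\xi=0,\qquad P(\psi\xi)=P\xi^2=\sigma_+^2,\qquad P(\xi g)\le0\quad\text{for all }g\in\mathcal K.$$
Let $h=m-g^*=\mathbb E(\xi\mid X)$. The indicator of $D\cup(\{h>0\}\setminus T)$ lies in $\mathcal K$, so
$$P(h^+1_{T^c})\le P(h^-1_D).$$
Choose $c\in[0,1]$ with $P(h^+1_{T^c})=cP(h^-1_D)$, and set
$$u_1=h^+1_T,\qquad u_2=h^+1_{T^c},\qquad v_2=ch^-1_D,\qquad v_1=h^--v_2.$$
Then
$$\xi=w+(u_1-v_1)+(u_2-v_2),\tag{15}$$
where $w=\psi-m$ has $\mathbb E(w\mid X)=0$. The $u_i,v_i$ are nonnegative functions of $x$ with $Pu_i=Pv_i$. Moreover $u_1$ vanishes off $T$ and $v_2$ vanishes off $D$. Thus mass only moves into $T$ or out of $D$.

Truncate $w$ and recenter it given $X$. Truncate each $u_i,v_i$, and in each pair scale down the function with the larger mean. This gives bounded functions of the form (15) converging to $\xi$ in $L^2$. After rescaling, for any $\delta\in(0,\sigma_+)$ there is an $s$ of the form (15), with bounded components, such that
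$$P(\psi s)=t+\delta,\qquad \|s\|\le\frac{t+\delta}{\sigma_+-\delta}.$$
From now on $w,u_i,v_i$ denote the components of $s$.

*Step 2: the same $Q_n$ is admissible for a tilted law.* If the model is targeted and $\sqrt n\eta_n\to\infty$, take $s_n=s$. The law $P_n'=(1+s_n/\sqrt n)P$ is within $\|s\|_\infty/\sqrt n$ of $P$ in total variation, so $Q_n$ is eventually admissible for it.

Otherwise put
$$u_{1n}=u_11\{\sqrt n\rho_n\ge\|u_1\|_\infty\},\qquad v_{2n}=v_21\{\sqrt n\rho_n\le-\|v_2\|_\infty\}.$$
Scale down $v_1,u_2$ to $v_{1n},u_{2n}$ so that $Pu_{in}=Pv_{in}$. By Definition 2, the resulting scores $s_n$ are uniformly bounded and converge to $s$ in $L^2$. By construction $u_{1n}\le\sqrt n\rho_n^+$ and $v_{2n}\le\sqrt n\rho_n^-$. Again let $P_n'=(1+s_n/\sqrt n)P$.

In the blind model $u_2=v_2=0$ almost surely. Then $Q_n-(1-\epsilon)P'_{n,X}$ has nonnegative singular part and density at least $\rho_n-u_{1n}/\sqrt n\ge0$.

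In the targeted model $P'_{n,X}-Q_n$ has nonpositive singular part and density at most
$$(\rho_n^--v_{2n}/\sqrt n)+u_{2n}/\sqrt n.$$
This function is nonnegative and has integral $P\rho_n^-=\mathrm{TV}(P_X,Q_n)\le\epsilon$. Thus $Q_n$ is admissible for $P_n'$ in both models.

*Step 3: testing.* Under $P_n'$, an attack can first create $N$ i.i.d. draws from $Q_n$. It uses independent Huber replacements in the blind model, and a pointwise maximal coupling in the targeted model. It can then apply the coupling that defines production, changing $O_P(\sqrt N)$ further points. The unlabeled data now have exactly the same law under $P_n'$ as under $P$.

The log likelihood ratio of the two experiments is therefore $\sum_i\log\{1+s_n(X_i,Y_i)/\sqrt n\}$. It converges to $\mathcal N(-\|s\|^2/2,\|s\|^2)$ under $P$ and to $\mathcal N(\|s\|^2/2,\|s\|^2)$ under $P_n'$.

By Assumption 1(c), the event $E_n=\{U\le\theta(P)+t/\sqrt n\}$ eventually implies $U<\theta(P_n')$. Honesty gives $\limsup\Pr_{P_n'}(E_n)\le\alpha/2$. The Neyman–Pearson lemma then yields $\limsup\Pr_P(E_n)\le\Phi(\|s\|-z)$. Let $\delta\downarrow0$. □

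**Remark 1 (Hard budgets).** The bound is not caused by the $\sqrt N$ allowance. Suppose the data are i.i.d. from laws admissible for budgets $\epsilon_n$ with $N^{-1/2}\ll\epsilon-\epsilon_n\ll n^{-1/2}$. Footprints are the same at the two budgets. The proof at budget $\epsilon_n$ uses only attacks that replace at most $\epsilon N$ points with probability tending to one.

The first claim of Corollary 1(c) also holds with a hard budget and exactly $\lfloor\epsilon N\rfloor$ random replacements. Under any bounded tilt $P_n'$, rejection sampling extracts $N-O_P(N/\sqrt n)$ i.i.d. points from $P_X$. The attack keeps $N-\lfloor\epsilon N\rfloor$ of them and replaces all other points by draws from $H$.

## D Proof of Theorem 3

By (8) and (10), $\sup_{S\in\mathcal C_n}|(\hat\mu-\mu_n)(S)|=o_P(\gamma)$.

In case (i) of Assumption 3, $-\mu_n(S)\le\epsilon-2\gamma$ for all $S$. So the exception in Section 3.2 applies with probability tending to one. Then $\hat g=0$, and (14) gives (6) with $\tau_\pm=\sigma$.

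In the other cases, let $T_n$ and $D_n$ be resolving sets. In case (ii),
$$-\mu_n(D_n)\ge\epsilon-\eta_n-R(-\mu_n,D_n)=\epsilon-o(\gamma),$$
so the exception has probability tending to zero. Lemma 1 and (10) give $P_X(\hat T\triangle T)+P_X(\hat D\triangle D)=o_P(1)$ and
$$\mu_n^+(\hat T^c)+\mu_n^-(\hat T)+\mu_n^-(\hat D^c)=o_P(1/(M\sqrt n)).\tag{16}$$
Here $\mu_n^-=0$ in the blind model.

*Bias.* By (11) and the coupling, replacing $\mathbb Q_N$ by $Q_n$ changes $B(\hat g)$ by $o_P(n^{-1/2})$. After this replacement, $B(\hat g)-P\hat g$ equals $\mu_n(\hat g-a)/(1-\epsilon)$ in the blind model. In the targeted model it equals
$$\mu_n^+(\hat g-a)+\mu_n^-(b-\hat g)+\eta_n(b-a).$$
Now $\hat g=a$ on $\hat T$, $\hat g=b$ on $\hat D\setminus\hat T$, and $b-a\le2M$. By (16) and Assumption 3, $B(\hat g)-P\hat g=o_P(n^{-1/2})$.

*Variance.* For each fixed $a\le b$,
$$\|g_{a,b}[f_n;\hat T,\hat D]-g_{a,b}[f;T,D]\|=o_P(1).$$
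This pair is eventually a candidate, since $M\to\infty$. By (12), $\bar\sigma_n\le\tau_++o_P(1)$. As $\bar\sigma_n$ is bounded away from zero, (14) gives (6) for $\hat U$. The argument for $\hat L$ is symmetric.

Taking $a=b$ shows that $\tau_\pm\le\sigma$. Letting $a\to-\infty$ and $b\to\infty$ proves the second claim.

For the third, suppose $f-m$ is constant. Then $\operatorname{Var}(\psi-g)=\sigma_0^2+\operatorname{Var}(f-g)$. Since $\mathcal K$ is invariant under adding constants, $\sigma_+^2=\sigma_0^2+\inf_{g\in\mathcal K}\|f-g\|^2$. For given $a,b$, the pointwise minimizer is $g_{a,b}[f;T,D]\in\mathcal K$. Hence $\tau_+=\sigma_+$, and likewise $\tau_-=\sigma_-$. □

## E Proof of Theorem 4

(a) Take $\gamma=\epsilon/2$, $M=\lambda$ and $k=\lceil n/\lambda\rceil$. Then
$$M\sqrt n\,\delta_n=O\big(\lambda^2V\log n/\sqrt n+\lambda\sqrt{nV/N}\big),$$
so Assumption 2 holds if $\lambda\to\infty$ slowly enough.

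A separating set $S_n$ has $R(\mu_n,S_n)=0$. Lemma 1 therefore gives (16) and $P_{n,X}(\hat T)=o_P(n^{-1/2})$. The bias argument of Appendix D applies unchanged. For the variance,
$$\|g_{-M,M}[f_n;\hat T,\emptyset]-f_n\|\le(P_nf_n^4)^{1/2}/M+2MP_{n,X}(\hat T)^{1/2}=o_P(1).$$
By (12), $\bar\sigma_n\le\tau+o_P(1)$, and (14) gives the result.

(b) Put $W=V-1$. Since $W/\sqrt n\to\infty$, we can choose integers $J$ such that $\omega=W/J$ satisfies
$$\omega\to0,\qquad \sqrt n\,\omega\to\infty,\qquad n^2\omega^3/W\to0.$$
Partition $[0,1]$ into $J$ equal cells. Let $\mathcal C_n$ consist of $\emptyset$, $\mathbb R$, and all unions of $\{2\}$ with at most $W$ cells. Its VC dimension is at most $V$.

Let $Y=X+\mathcal N(0,1)$ with independent noise. Under $P_0$, let $X$ be uniform on $[0,1]$. For a union $A$ of $W$ cells, let $X$ be uniform on $[0,1]\setminus A$ under $P_A$. Every $P_A$ has $\sigma_0^2=1$, and $\sigma^2\to13/12$ uniformly in $A$.

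Let the unlabeled data be i.i.d. from the law $Q_n$ with density $(1-\epsilon)/(1-\omega)$ on $[0,1]$ and remaining mass at the point 2. For each $A$,
$$Q_n=(1-\epsilon)P_{A,X}+\epsilon H_A,\qquad H_A(A\cup\{2\})=1.$$
So $(P_A,H_A)$ is separated by $\mathcal C_n$. The same $Q_n$ is admissible for $P_0$, with $\sqrt n\rho_n=\sqrt n(1-\epsilon)\omega/(1-\omega)\to\infty$. Hence (5) holds at $P_0$ with $\sigma_+^2=13/12$.

Draw $A$ uniformly at random. Let $K$ be the number of cells it shares with an independent copy, and put $\zeta=n/\{J(1-\omega)^2\}\to0$. The chi-square divergence of $\mathbb E_AP_A^{\otimes n}$ from $P_0^{\otimes n}$ satisfies, for large $n$,
$$1+\chi^2=\mathbb E\Big(1+\frac{K-W\omega}{J(1-\omega)^2}\Big)^n\le\mathbb Ee^{\zeta(K-W\omega)}\le e^{W\omega\zeta^2}=e^{O(n^2\omega^3/W)}\to1.$$
The second inequality uses that the hypergeometric moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4). Also $\mathbb E_A\{\theta(P_A)-\theta(P_0)\}^2=O(W/J^2)=o(1/n)$.

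Thus, for every $\delta>0$,
$$\mathbb E_A\Pr\nolimits_{P_A}\{\sqrt n(U-\theta(P_A))\le t\}\le\Pr\nolimits_{P_0}\{\sqrt n(U-\theta(P_0))\le t+\delta\}+o(1).$$
For each $n$, choose the $A$ that minimizes the probability on the left. Apply (5) and let $\delta\downarrow0$. □

## F Proofs of the Corollaries

*Proof of Corollary 1.* Take $f_n=m$. In the targeted model with $\eta>0$, Assumption 3(i) holds with the default tuning.

Otherwise, move into $T$ a $P_X$-null set carrying the singular part of $Q$, and take $\mathcal C_n=\{\emptyset,\mathbb R^p,T,D\}$. With the tuning expressed through $\lambda$,
$$M\sqrt n\{R(\mu,T)+R(-\mu,D)\}=\lambda^4P_X(0<|\rho|<2\lambda^3/\sqrt n).$$
This tends to zero if $\lambda\to\infty$ slowly enough. It also does so for the default $\lambda$ under the logarithmic condition in Section 5.1. Theorems 1 and 3 give attainment.

(a) Here $P_X(T)=1$, so the members of $\mathcal K$ are almost surely constant.

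(b) Formula (7) follows by pointwise minimization as in Appendix D, letting $b\to\infty$. Next, $\sigma_+=\sigma$ exactly when $P(mg)\le0$ for all $g\in\mathcal K$. Up to constants, these $g$ are the bounded nonnegative functions vanishing on $T$. So the condition is that $m\le0$ almost surely off $T$. The case of $\sigma_-$ is symmetric.

If $H\perp P_X$, then $P_X(T)=0$ and both infima in (7) vanish. Otherwise $P_X(T)>0$ and the infima are attained. If both vanished, $m$ would equal both its essential minimum and its essential maximum on $T$. It would then be constant, contrary to $\sigma_0<\sigma$.

(c) If $H\not\perp P_X$, then $\mathrm{TV}(P_X,Q)<\epsilon$ and (a) applies. If $H\perp P_X$, then $\rho=-\epsilon$ and $P_X(D)=1$, so the members of $\mathcal K$ are again almost surely constant.

If a region $D$ of mass $\epsilon$ is moved to a null set, then $\eta=0$ and $\rho=-1_D$. For bounded $m$, take $g=\pm m$ off $D$ and $g=\sup(\pm m)$ on $D$ in (1). For unbounded $m$ the claim is vacuous. □

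*Proof of Corollary 2.* Put $\ell=\sqrt{\log n}$. We have $\rho_n=\epsilon\exp(\beta_nZ-\beta_n^2/2)$. Take the halfspace $T_n=\{\rho_n\ge2\gamma\}=\{Z\ge c_n\}$, where
$$c_n=\frac{\beta_n^2-\ell^2}{2\beta_n}+\frac{\log(2\lambda^3/\epsilon)}{\beta_n}.$$
Then
$$R(\mu_n,T_n)=2\gamma\,\mathbb E\big[e^{\beta_n(Z-c_n)}1\{Z<c_n\}\big].$$

Along indices with $\beta_n\ge\ell/2$, we have $c_n\to c$. Bounding the normal density by $1/2$ gives $R(\mu_n,T_n)\le\gamma/\beta_n$. So $M\sqrt nR(\mu_n,T_n)\le2\lambda^4/\ell\to0$.

Infinitely many indices can have $\beta_n<\ell/2$ only if $c=-\infty$. Along them, $c_n\le-\ell/2$ eventually, and $M\sqrt nR(\mu_n,T_n)\le2\lambda^4\Phi(-\ell/2)\to0$.

In both cases $P_X(T_n\triangle\{Z>c\})\to0$. Hence $\mu_n$ is resolved to $\{Z>c\}$, and Theorems 2 and 3 apply. □
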